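\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bK}{\mathbf{K}}
\DeclareMathOperator{\tr}{tr}

\title{SHAP Meets the Matrix Logarithm:\\
A Short Proof of Parallel Tractability for Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marzouk, Bassan and Katz proved that when a model and its background distribution are both
\emph{Tensor Trains (TTs)}, all marginal SHAP values can be computed exactly in $\NC^2$, and that
these values again form a TT. Their proof generates the Shapley weights with a state machine
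verified by induction. Other routes use interpolation or Gauss--Legendre quadrature. In this work,
we give a short, self-contained proof of both statements in which the Shapley weights are never
computed. Multiplying out one matrix product writes each SHAP value as a sum of words with
coefficients $1/k$, the coefficients of the logarithm. Consequently, for each output, the SHAP
values of all features are traces of blocks of a \emph{single matrix logarithm}, and the $\NC^2$
bound reduces to matrix powering. The same expansion gives the TT representation with its original
bond dimension. Finally, we show that the quadratic dependence of this dimension on the number of
features cannot be improved.
\end{abstract}

\section{Introduction}

SHAP~\cite{lundberg} explains a prediction by assigning each feature its Shapley
value~\cite{shapley} in a game defined by the model and a background distribution. The definition
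sums over exponentially many coalitions, and exact computation is already hard for logistic
regression~\cite{broeck}. Exact algorithms therefore rely on structure, such as that of decision
trees~\cite{treeshap} or weighted automata~\cite{markov,many}.

\textbf{Tensor Trains.} A TT~\cite{oseledets} evaluates a function by multiplying one matrix per
feature. This format contains tree ensembles and linear RNNs among models, and empirical and hidden
Markov distributions among backgrounds. The main result of Marzouk, Bassan and
Katz~\cite[Theorem~1 and Proposition~3]{mbk} states that, for a TT model under a TT distribution,
the SHAP values form a TT and can be computed in $\NC^2$.

\textbf{Contributions.} We reprove this result at full strength, for arbitrary finite feature
domains, vector outputs, cores with entries of either sign, and arbitrary TT distributions.
\begin{enumerate}
\item \textbf{SHAP is a matrix logarithm.} For $n$ features and a scalar output, we prove
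\[
\phi_i=\tr\Bigl[-\log\bigl(I-(I-\bA)^{-1}\bD\bigr)\Bigr]_{i,\,i+n}\qquad(i=1,\dots,n),
\]
where $\bA$ and $\bD$ are nilpotent block matrices read off from the cores
(Proposition~\ref{prop:log}). The inverse and the logarithm are both finite power series, which
gives the $\NC^2$ bound. We prove the bound for Boolean circuits as well as arithmetic ones.
\item \textbf{The TT representation in one expansion.} We write down the cores in closed form and
verify them by the distributive law. Their bond dimension equals that of~\cite{mbk}.
\item \textbf{A matching lower bound.} The factor $n^2$ in that bond dimension is necessary up to a
constant (Proposition~\ref{prop:lower}). Thus every proof that passes through this TT must carry
quadratically many auxiliary states. The logarithm bypasses them.
\end{enumerate}

\textbf{Why is this simpler than the known proofs?} The proof in~\cite{mbk} builds a tensor of
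signed Shapley weights. A state machine produces it by remembering the explained feature and the
coalition size while updating a ratio of factorials. The machine is checked by an induction with
several cases, and router tensors then attach it to the model and the distribution.

The simplest alternative we know is quadrature~\cite{quadra,datamodels}. It uses the Beta integral
to obtain Owen's formula~\cite{owen}, invokes the exactness theorem for Gauss--Legendre rules, and
evaluates a product for each feature at each node. The parallel bound of~\cite{quadra} takes the
rule as given. Its nodes are in general irrational, so an exact uniform Boolean circuit needs a
further argument, such as passing to rational nodes and computing their weights in parallel.
Interpolation~\cite{tnshap} similarly needs to solve a Vandermonde system.

Our proof of the $\NC^2$ bound has no state machine, integral, node or linear solver. Its only
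game-theoretic input is that, in a random order, each member of a $k$-element set comes last in that
set with probability $1/k$.

\textbf{Which ideas are borrowed?} Lemma~\ref{lem:words} combines two known facts: the dividend
formula of Shapley and Harsanyi~\cite{shapley,harsanyi}, and the Kronecker product of automata, used
for SHAP in~\cite{markov,many,mbk}. Ballester-Ripoll, Paredes and Pajarola~\cite{sobol} already used
the dividend formula and shift matrices with TTs, in sensitivity analysis. The use of logarithms to
count closed walks is classical~\cite{flajolet}. To our knowledge, Propositions~\ref{prop:log}
and~\ref{prop:lower} are new.

Section~\ref{sec:proof} contains the entire proof of the main theorem. The appendix contains further
related work and the proofs of the complementary results in Section~\ref{sec:more}.

\section{Preliminaries}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $e_1,\dots,e_n$ for the standard basis of
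$\mathbb{R}^n$, and $1_n$ for their sum. The bracket $[E]$ is $1$ if the statement $E$ holds and $0$
otherwise. Matrix products indexed by $j$ are taken in increasing order of $j$. The Kronecker
product obeys the mixed-product rule $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$.

\textbf{Complexity classes.} A function is in $\NC^k$ if logspace-uniform Boolean circuits of
bounded fan-in, polynomial size and depth $O(\log^k s)$ compute it on inputs of size $s$. We use one
textbook fact: multiplying two binary integers, and adding a list of binary integers, are in
$\NC^1$~\cite{cook,vollmer}. Rational numbers are pairs of binary integers, not necessarily in
lowest terms. For real inputs, the size and depth bounds refer to arithmetic circuits with rational
constants, which corresponds to the operation count in~\cite{mbk}.

\textbf{Shapley values.} Let $\mathbb{D}=\mathbb{D}_1\times\dots\times\mathbb{D}_n$ be a finite
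domain, $M:\mathbb{D}\to\mathbb{R}^{1\times m}$ a model, $P$ a distribution on $\mathbb{D}$, and
$x\in\mathbb{D}$ the instance to explain. The marginal value of $S\subseteq[n]$ is
$V(S)=\sum_{y\in\mathbb{D}}P(y)\,M(x_S,y_{\bar S})$, and the SHAP value of feature $i$ is
\begin{equation}\label{eq:shap}
\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\bigl(V(S\cup\{i\})-V(S)\bigr)
=\mathbb{E}\bigl[V(S_i\cup\{i\})-V(S_i)\bigr].
\end{equation}
Here $S_i$ is the set of features preceding $i$ in a uniformly random order. The two expressions
agree because exactly $|S|!\,(n-1-|S|)!$ orders have $S_i=S$.

\section{Tensor Trains and the SHAP Problem}

A \emph{Tensor Train} is a function $x\mapsto F_1(x_1)\cdots F_n(x_n)$, where the \emph{core} $F_j$
assigns a $d_{j-1}\times d_j$ matrix to each element of $\mathbb{D}_j$. The numbers
$d_1,\dots,d_{n-1}$ are its \emph{bond dimensions}. Constant matrices at either end of the product
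can be absorbed into the first and last cores.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{SHAP for TTs (Problem Statement).}
The input consists of an instance $x\in\mathbb{D}$ and the cores of
\[
M(z)=M_1(z_1)\cdots M_n(z_n)\in\mathbb{R}^{1\times m},\qquad
P(y)=P_1(y_1)\cdots P_n(y_n)\in\mathbb{R}.
\]
The output is the matrix $\Phi(x)\in\mathbb{R}^{n\times m}$ with rows $\phi_1,\dots,\phi_n$.}}
\medskip

The map $x\mapsto\Phi(x)$ is the \emph{Marginal SHAP Tensor} of~\cite{mbk}. Let $r_j=d_j^Pd_j^M$ be
the product of the $j$-th dimensions of the two trains, so that $r_0=1$ and $r_n=m$.

\begin{theorem}[Marzouk, Bassan and Katz~\cite{mbk}]\label{thm:main}
Let $M$ and $P$ be TTs.
\begin{enumerate}
\item[(i)] \textbf{Parallel tractability.} The matrix $\Phi(x)$ can be computed in $\NC^2$.
\item[(ii)] \textbf{TT structure.} The map $x\mapsto\Phi(x)$ is a TT with bond dimensions $n^2r_j$,
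whose $j$-th core is an explicit bilinear function of the cores $P_j$ and $M_j$.
\end{enumerate}
\end{theorem}

\section{Exact and Tractable SHAP for TTs: A Short Proof}\label{sec:proof}

Step~1 expands the SHAP values into words. Steps~2 and~3 deduce parts (i) and (ii) from this
expansion, independently of each other.

\paragraph{Step 1: SHAP as a sum of words.} For each feature $j$, define the $r_{j-1}\times r_j$
matrices
\[
A_j=\sum_{b\in\mathbb{D}_j}P_j(b)\otimes M_j(b),\qquad
D_j=D_j(x_j)=\sum_{b\in\mathbb{D}_j}P_j(b)\otimes\bigl(M_j(x_j)-M_j(b)\bigr).
\]
The first describes an absent feature, and the second the difference made by revealing it. For
$T\subseteq[n]$, let $C_T=X_1\cdots X_n$, where $X_j=D_j$ if $j\in T$ and $X_j=A_j$ otherwise.

\begin{lemma}\label{lem:words}
For every $i\in[n]$, we have $\phi_i=\sum_{T\ni i}C_T/|T|$.
\end{lemma}

\begin{proof}
For $z=(x_S,y_{\bar S})$, the mixed-product rule gives
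$P(y)M(z)=\prod_j\bigl(P_j(y_j)\otimes M_j(z_j)\bigr)$. The $j$-th factor depends on $y$ only
through $y_j$. Summing over $y$ and multiplying out,
\[
V(S)=\prod_{j=1}^n\bigl(A_j+[j\in S]\,D_j\bigr)=\sum_{T\subseteq S}C_T .
\]
Hence $V(S_i\cup\{i\})-V(S_i)$ is the sum of $C_T$ over the sets $T$ whose last member in the random
order is $i$. Each $T\ni i$ has this property with probability $1/|T|$.
\end{proof}

\paragraph{Step 2: Summing the words with a logarithm.} Suppose that $m=1$, so that $r_n=r_0$ and
the train can be written twice in a row. Let $\bA$ and $\bD$ be the block matrices, with block rows
and columns $0,\dots,2n$, that vanish except on the first block superdiagonal, where they read
\[
A_1,\dots,A_n,A_1,\dots,A_n\qquad\text{and}\qquad D_1,\dots,D_n,D_1,\dots,D_n,
\]
respectively. Every word of length greater than $2n$ in $\bA$ and $\bD$ is zero. The following
series are therefore finite:
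\[
\bK=(I-\bA)^{-1}\bD=\sum_{l\ge0}\bA^l\bD,\qquad -\log(I-\bK)=\sum_{k\ge1}\frac{\bK^k}{k}.
\]

\begin{proposition}\label{prop:log}
If $m=1$, then for every $i\in[n]$,
\begin{equation}\label{eq:log}
\phi_i=\tr\bigl[-\log(I-\bK)\bigr]_{i,\,i+n}=\sum_{k=1}^n\frac1k\,\tr\bigl[\bK^k\bigr]_{i,\,i+n},
\end{equation}
where the subscripts select a block.
\end{proposition}

\begin{proof}
The power $\bK^k$ is the sum of the words $\bA^{l_1}\bD\cdots\bA^{l_k}\bD$. These are the words that
have $k$ letters $\bD$ and end in $\bD$, each taken once. Only words of length $n$ contribute to
block $(i,i+n)$, and their blocks are the products
\[
X_{i+1}\cdots X_n\,X_1\cdots X_i,\qquad X_j\in\{A_j,D_j\},\quad X_i=D_i .
\]
By cyclicity, such a product has trace $X_1\cdots X_n=C_T$, where $T\ni i$ is the set of indices $j$
at which $D_j$ is chosen. Thus $\tr[\bK^k]_{i,i+n}=\sum_{T\ni i,\,|T|=k}C_T$. Divide by $k$, sum
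over $k$, and apply Lemma~\ref{lem:words}.
\end{proof}

For example, if $n=2$ then $[\bK]_{1,3}=A_2D_1$ and $[\bK^2]_{1,3}=D_2D_1$, so
$\phi_1=D_1A_2+\frac12D_1D_2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Treat the $m$ columns of the last core $M_n$ in parallel, so that $m=1$. Form $\bA$ and $\bD$, then
$\bK$, and then the right side of~\eqref{eq:log}. Each power has exponent at most $2n$ and is
computed by its own balanced tree of matrix products. For input size $s$, the matrices have order
polynomial in $s$. There are $O(\log s)$ levels of matrix products and sums, each of depth
$O(\log s)$ and polynomial size. This proves the bound for arithmetic circuits.

For Boolean circuits, multiply every core by the product $q$ of all denominators in the input, and
replace $1/k$ by $n!/k$. Each $C_T$ is multiplied by $q^{2n}$, so the computation now runs over the
integers and returns $n!\,q^{2n}\phi_i$. The scaled entries, the numbers $n!/k$ and the denominator
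$n!\,q^{2n}$ are products of polynomially many given integers, so balanced trees compute them too.
All intermediate integers have polynomial length, since sums and products of polynomially many
matrices of polynomial order preserve this property, and we apply them in a constant number of
stages. Each of the $O(\log s)$ levels is therefore in $\NC^1$.
\end{proof}

\paragraph{Step 3: Summing the words with a TT.} Let $E_j=I_n-e_je_j^\top$ and
$h=(1,\frac12,\dots,\frac1n)^\top$. Let $Z$ be the $n\times n$ cyclic shift with
$e_n^\top Z^k=e_k^\top$ for $k\in[n]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Define the cores
\begin{equation}\label{eq:cores}
H_j(x_j)=E_j\otimes I_n\otimes A_j+I_n\otimes Z\otimes D_j(x_j).
\end{equation}
They have size $n^2r_{j-1}\times n^2r_j$ and are bilinear in $P_j$ and $M_j$. Multiplying out,
\[
(I_n\otimes e_n^\top)\,H_1(x_1)\cdots H_n(x_n)\,(1_n\otimes h\otimes I_m)
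=\sum_{T\subseteq[n]}\Bigl(\bigl(\textstyle\prod_{j\notin T}E_j\bigr)1_n\Bigr)
\otimes\bigl(e_n^\top Z^{|T|}h\bigr)\otimes C_T .
\]
The first factor is the indicator vector of $T$, which vanishes for $T=\emptyset$. For
$T\neq\emptyset$ the second factor is $1/|T|$. By Lemma~\ref{lem:words}, row $i$ of the sum is
$\phi_i$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Multiplying the cores~\eqref{eq:cores} along a
balanced tree gives a second derivation of part (i). Appendix~\ref{app:router} rewrites these cores
in the notation of~\cite{mbk}.

\section{Optimal Bond Dimension, and Other ML Models}\label{sec:more}

\subsection{The quadratic factor is necessary}

Step~3 enlarges each bond by a factor of $n^2$, as does the construction in~\cite{mbk}. No choice of
cores improves on this by more than a constant.

\begin{proposition}\label{prop:lower}
For every even $n$, there are a scalar model $M$ and a distribution $P$ on $\{0,1\}^n$, with all
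bond dimensions equal to $1$, such that every representation $\Phi(x)=F_1(x_1)\cdots F_n(x_n)$ has
middle bond dimension at least $n(n-2)/4$.
\end{proposition}

\textit{Proof Sketch.} Choose $M$ and $P$ so that $C_T$ is the monomial $\prod_{j\in T}x_j$.
Invertibility of the Hilbert matrix forces the right half of the train to represent each degree
separately, for each feature in that half. The full proof is in Appendix~\ref{app:lower}.

\subsection{Consequences for other ML models}

Theorem~\ref{thm:main} applies to every model that can be converted to a TT in $\NC^2$. We thus
recover Theorem~2 of~\cite{mbk}. The conversions are essentially those of that paper, and
Appendix~\ref{app:models} gives them for completeness.

\begin{corollary}\label{cor:models}
Under TT distributions, marginal SHAP is in $\NC^2$ for linear models, decision trees, weighted sums
of decision trees, and linear RNNs of first or second order.
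\end{corollary}

\section{Limitations and Future Work}

Our aim is a short exact proof, and we make no claim of a faster implementation. Dense powering of
$\bK$ uses more arithmetic than quadrature, and we have not studied its numerical stability.
Proposition~\ref{prop:lower} concerns the layout of~\cite{mbk}, in which the index of the explained
feature is attached to the first core. We do not revisit the hardness results of~\cite{mbk}, which
are independent of Theorem~\ref{thm:main}, or its upper bounds for binarized neural networks, which
use the theorem as a black box. Finally, the trace argument depends on the cores forming a chain. It
would be interesting to find an analogue of~\eqref{eq:log} for tree-shaped networks.

\section{Conclusion}

The Harsanyi dividends of a TT model under a TT distribution are words in two families of matrices,
and SHAP divides each word by its number of difference letters. A matrix logarithm performs this
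division for all features at once, which proves parallel tractability. A cyclic shift performs it
inside the cores, which gives the TT representation with an overhead that is optimal up to a
constant.

\appendix
\section*{Appendix}

Appendix~\ref{app:related} discusses related work. Appendix~\ref{app:router} matches our cores with
the formulation in~\cite{mbk}. Appendices~\ref{app:lower} and~\ref{app:models} prove
Proposition~\ref{prop:lower} and Corollary~\ref{cor:models}.

\section{Extended Related Work}\label{app:related}

\textbf{Weight tensors.} Ballester-Ripoll, Paredes and Pajarola~\cite{sobol} store the Sobol indices
of a model with independent inputs in a TT. They express variance-based Shapley values by the
dividend formula, and they count set sizes with shift matrices. This is the closest antecedent of
Step~3. Ballester-Ripoll~\cite{semivalues} evaluates semivalues from a TT of the game itself, and
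Heidari et al.~\cite{datamodels} represent semivalue weights by a counting network.

\textbf{Interpolation and quadrature.} TN-SHAP~\cite{tnshap} evaluates one polynomial per feature at
$n$ points, solves a Vandermonde system, and applies the Shapley weights to the coefficients. It
also notes the connection with dividends. TN-SHAP-G~\cite{tnshapg} integrates the multilinear
extension of a graph-structured surrogate. QuadraSHAP~\cite{quadra} evaluates Owen's integral with
$\lceil n/2\rceil$ Gauss--Legendre nodes for product games, and treats tensor networks in its
Appendix~E. The same rule is used in~\cite{datamodels}.

\textbf{Dividends in TT format.} The passage from coalition values to dividends acts on each feature
separately, and so preserves TT ranks. Katar~\cite{katar} uses this to relate the ranks of a game to
its interactions, and ReTRY~\cite{retry} represents the dividends of a tree leaf as a rank-one TT.
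The display in the proof of Lemma~\ref{lem:words} is an instance of the same fact.

\section{The Cores in Router Form}\label{app:router}

Theorem~1 of~\cite{mbk} presents the $j$-th core as a contraction of four tensors: $M_j$, $P_j$, a
weight core, and a router that passes either $x_j$ or the background value $b$ to the model. Our
cores have this form. Put $G_j(1)=I_n\otimes Z$ and $G_j(0)=E_j\otimes I_n-I_n\otimes Z$.
Substituting the definitions of $A_j$ and $D_j$ into~\eqref{eq:cores} gives
\[
H_j(x_j)=\sum_{b\in\mathbb{D}_j}\Bigl(G_j(0)\otimes P_j(b)\otimes M_j(b)
+G_j(1)\otimes P_j(b)\otimes M_j(x_j)\Bigr).
\]
The $n^2\times n^2$ matrices $G_j$ also represent the tensor of signed Shapley weights, which is the
role of the weight cores in~\cite[Lemma~1]{mbk}. To see this, let $\sigma\in\{0,1\}^n$ be the
indicator of a set $S$. Take $\mathbb{D}=\{0,1\}^n$, $x=(1,\dots,1)$, $P_j(b)=[b=0]$ and
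$M_j(a)=[a=\sigma_j]$. Then $V(U)=[U=S]$ and $H_j(x_j)=G_j(\sigma_j)$. By Step~3, entry $i$ of
\[
(I_n\otimes e_n^\top)\,G_1(\sigma_1)\cdots G_n(\sigma_n)\,(1_n\otimes h)
\]
is the coefficient of $V(S)$ in~\eqref{eq:shap}.

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
Let $n=2p$ and $R=\{p+1,\dots,n\}$. Take $M_j(a)=1+a$ and $P_j(b)=[b=0]$. Then $A_j=1$ and
$D_j=x_j$, so Lemma~\ref{lem:words} gives
\[
\phi_i=\sum_{T\ni i}\frac1{|T|}\prod_{j\in T}x_j .
\]
Let $\mathcal{U}$ be the span of the entries of the column $F_{p+1}(x_{p+1})\cdots F_n(x_n)$, viewed
as functions of $x_R$. The middle bond dimension is at least $\dim\mathcal{U}$.

Every function obtained from $\phi_i$ by fixing $x_1,\dots,x_p$ lies in $\mathcal{U}$. The
coefficients of $\phi_i$ as a multilinear polynomial in $x_1,\dots,x_p$ are linear combinations of
these functions, so they lie in $\mathcal{U}$ too. For $i\in R$ and $0\le a<p$, the coefficient of
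$x_1\cdots x_a$ is
\[
\sum_{k=1}^p\frac{g_{i,k}}{a+k},\qquad\text{where}\qquad
g_{i,k}=\sum_{\substack{T\subseteq R\\ i\in T,\ |T|=k}}\ \prod_{j\in T}x_j .
\]
The Hilbert matrix $\bigl(1/(a+k)\bigr)_{0\le a<p,\ 1\le k\le p}$ is invertible, being the Gram
matrix of $1,t,\dots,t^{p-1}$ on $[0,1]$. Hence every $g_{i,k}$ lies in $\mathcal{U}$.

It remains to show that the $p(p-1)$ functions $g_{i,k}$ with $i\in R$ and $1\le k<p$ are linearly
independent. Multilinear monomials are independent as functions on $\{0,1\}^R$, so we may consider
one degree $k$ at a time. If $\sum_{i\in R}\lambda_ig_{i,k}=0$, then $\sum_{i\in T}\lambda_i=0$ for
every $k$-element set $T\subseteq R$. Since $1\le k<p$, any two indices can be exchanged between two
such sets that otherwise agree. All $\lambda_i$ are therefore equal, and hence zero. We conclude
that $\dim\mathcal{U}\ge p(p-1)=n(n-2)/4$.
\end{proof}

\section{Proof of Corollary~\ref{cor:models}}\label{app:models}

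\begin{proof}
Since $\NC^2$ is closed under composition, it suffices to convert each model to a TT in $\NC^2$.

\textbf{Linear models and trees.} A sum of products
$\sum_{\ell=1}^L\bigl(\prod_jf_{\ell j}(x_j)\bigr)w_\ell$ is the TT
\[
1_L^\top\,\prod_{j=1}^n\operatorname{diag}\bigl(f_{1j}(x_j),\dots,f_{Lj}(x_j)\bigr)\,W,
\]
where $W$ has rows $w_\ell$. A linear model is such a sum, with one term per feature and one for the
bias. A weighted sum of decision trees has one term per leaf $\ell$. Here $w_\ell$ is the leaf value
times the weight of its tree, and $f_{\ell j}(a)$ indicates whether $a$ passes all tests of feature
$j$ on the path to $\ell$. These paths are read off from the ancestor relation, which is computed by
logarithmically many Boolean squarings of the adjacency matrix with loops added.

\textbf{Linear RNNs.} Once the input symbol $a$ is fixed, a first- or second-order linear RNN updates
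its hidden row vector by an affine map $v\mapsto vU(a)+c(a)$. The entries of $U(a)$ and $c(a)$ are
sums of a constant number of model parameters. With initial state $v_0$ and output matrix $O$, the
model is the TT
\[
\begin{pmatrix}v_0&1\end{pmatrix}
\prod_{j=1}^n\begin{pmatrix}U(x_j)&0\\ c(x_j)&1\end{pmatrix}
\begin{pmatrix}O\\0\end{pmatrix}.\qedhere
\]
\end{proof}

\end{document}
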